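# The Volume of Christoffel Function Reachable Set Estimates in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublevel sets of empirical inverse Christoffel functions estimate reachable sets with Probably Approximately Correct (PAC) guarantees, but these guarantees do not limit the size of the estimate. We determine how large the polynomial order $m$ must be, in terms of the state dimension $n$, before the estimate has volume comparable to that of the reachable set. For every convex reachable set $K$ we prove matching upper and lower bounds on the worst-case excess volume of the estimator of Devonport, Yang, El Ghaoui and Arcak. The critical order is $n^{3/2}\sqrt{\chi(K)}$, where $\chi(K)\in[1,n]$ measures asymmetry. It is $n^{3/2}$ for centrally symmetric sets and $n^2$ for simplices. For uniform samples from a parallelotope, with the best threshold that gives coverage $1-\epsilon$, we find exact asymptotics. For every $m=o(n)$ the volume is too large by the factor $(\pi e/6)^{n/2+o(n)}$, just as for the covariance ellipsoid. For $m\sim bn^{3/2}$ the factor converges to $(1-\epsilon)e^{1/(8b^2)}$.

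## 1. Introduction

An estimate of a reachable set must contain most of the states that a system visits. It must also exclude most of the states that the system cannot visit, since otherwise safe systems will fail verification. Data-driven methods usually certify the first property by a PAC bound. The whole state space satisfies every such bound, so the second property needs a separate argument.

Devonport, Yang, El Ghaoui and Arcak [1, 2] estimate reachable sets by sublevel sets of an empirical inverse Christoffel function of order $m$, and prove PAC bounds that are explicit in $m$ and in the dimension $n$. They name low volume as a goal, but do not bound it. Tebjou, Frehse and Chamroukhi [3] sharpen the coverage guarantee by calibrating the threshold on separate data. The recent Hausdorff bounds of Liu et al. [4] take the outward deviation of the estimate as a hypothesis.

The geometric theory of Christoffel functions mostly concerns a fixed dimension. Lasserre and Pauwels [5] prove convergence to the support as $m\to\infty$. Vu, Bachoc and Pauwels [6] give finite-sample rates, including rates for the volume of the symmetric difference. They assume a rolling-ball condition and a lower bound on the density, and their constants contain factors such as $e^{n^2}$. Work on high dimensions, such as [7], modifies the function to reduce its cost. The closest dimension-explicit result we know is due to Barvinok [8], who approximates any norm within a factor $\binom{n+m-1}{m}^{1/2m}$ by a root of a sum of squares of degree $2m$.

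This paper asks which order is needed in dimension $n$ for the estimate to have the right volume. We give two answers. The first is a distribution-free bound, sharp for each individual convex body up to absolute constants in its argument. The second shows that neither uniform sampling nor ideal calibration avoids the exponent $3/2$, even for a linear system started in a box. The obstruction lies in the Christoffel function itself, because the concept class used in [1] contains asymptotically exact approximations of a box at order $\sqrt n\log^2n$.

Several of our tools are borrowed. The growth of polynomials outside a convex body is classical [9], and Chebyshev test polynomials appear in [5, 6]. The link between band-limited functions and volume products underlies Nazarov's proof [10] of the Bourgain–Milman inequality, and we use it in the opposite direction. Our worst-case distributions are built from the optimal designs of Kiefer and Wolfowitz [11].

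### 1.1. List of Symbols

| symbol | definition |
|---|---|
| $\lvert S\rvert$ | Volume of $S\subset\mathbb R^n$ |
| $d,\ D$ | $\binom{n+m}{n}$ and $\binom{n+2m}{n}$ |
| $C_{\mu,m},\ \hat C$ | Inverse Christoffel function of $\mu$, and of the data |
| $\hat R,\ R_m$ | Output of Algorithm 3.1, and ideally calibrated estimate |
| $E_K(S)$ | Excess volume $\lvert S\setminus K\rvert/\lvert K\rvert$ |
| $T_k,\ P_k$ | Chebyshev and Legendre polynomials |
| $A,\ c$ | Positive constants independent of $n,m,K$, which may change between uses |

## 2. Preliminaries

### 2.1. Reachability and Excess Volume

A random initial state and disturbance induce a random final state $X$, whose support $K$ is the reachable set. We observe iid copies $x^1,\dots,x^N$ of $X$. Except in Section 4.3, $K$ is a convex body, that is, a compact convex set with nonempty interior.

**Problem 1.** Determine the orders $m$ for which the Christoffel function estimate of $K$ has small excess volume.

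The answer involves the enlargements
$$K_u=K+\sinh^2(u/2)\,(K-K),\qquad \Psi_K(u)=E_K(K_u),$$
and the normalized mixed volume $\chi(K)=V(K,\dots,K,-K)/|K|$. One has $1\le\chi(K)\le n$, with the value $1$ for centrally symmetric bodies and $n$ for simplices [12]. If $K=-K$, then $K_u=(\cosh u)K$.

Put $w=\sinh^2(u/2)$. By Minkowski's theorem, $\Psi_K(u)=v(w)$ for a polynomial $v$ with nonnegative coefficients, $v(0)=0$ and $v'(0)=n(1+\chi)$. By the Brunn–Minkowski inequality, $(1+v)^{1/n}$ is concave. Hence
$$n(1+\chi)w\le\Psi_K(u)\le e^{n(1+\chi)w}-1,\qquad 2\Psi_K(u)\le\Psi_K(2u).\tag{2.1}$$
The Brunn–Minkowski inequality and the Rogers–Shephard inequality $|K-K|\le4^n|K|$ also give
$$\cosh^nu\le1+\Psi_K(u)\le(4e^u)^n.\tag{2.2}$$

### 2.2. Christoffel Functions

For a compactly supported probability measure $\mu$, define
$$C_{\mu,m}(x)=\sup\Big\{p(x)^2:\ \deg p\le m,\ \int p^2\,d\mu\le1\Big\}.$$
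Let $z_m$ be the vector of monomials of degree at most $m$. If the moment matrix $M_\mu=\int z_mz_m^\top d\mu$ is invertible, then $C_{\mu,m}=z_m^\top M_\mu^{-1}z_m$ and $\int C_{\mu,m}\,d\mu=d$. The definition is affinely invariant.

We write $\hat C$ and $\hat M$ for the empirical versions. The definition gives $\hat C(x^i)\le N$ for every sample point.

## 3. Volume of Christoffel Function Estimators

We study the following procedure from [1, 2].

> **Algorithm 3.1.** Given $m$ and $N$, draw $x^1,\dots,x^N$ and form $\hat C$. Return $\hat R=\{x:\hat C(x)\le\max_i\hat C(x^i)\}$.

It is shown there that $\hat R$ has probability at least $1-\epsilon$, with confidence $1-\delta$, when
$$N=\Big\lceil\frac5\epsilon\Big(\log\frac4\delta+D\log\frac{40}\epsilon\Big)\Big\rceil.\tag{3.1}$$
The version in [1] adds a ridge $\sigma_0^2I$ to $\hat M$. We take $\sigma_0=0$ and return to this point in Remark 3.5.

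### 3.1. Worst-Case Analysis

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be a convex body, let $m\ge1$ and $N\ge D$, and put*
$$a=\frac1m\log\frac{mN}{d}.$$

*(i) Every probability measure $\mu$ on $K$ satisfies $E_K(\{C_{\mu,m}\le N\})\le\Psi_K(60a)$. In particular, every data set in $K$ gives*
$$E_K(\hat R)\le\Psi_K(60a).$$

*(ii) There are absolute constants $A,c$ with the following property. If $n\ge48$ and $N\ge A(m+\log d)d$, then some distribution with support $K$ gives, with probability at least $1/2$,*
$$E_K(\hat R)\ge\Psi_K(ca).$$

**Corollary 3.2.** *Fix $\epsilon,\delta$ and take $N$ from (3.1). Let $K$ and $m$ depend on $n\to\infty$, and put $m_*=n^{3/2}\sqrt{\chi(K)}$. If $m/m_*\to\infty$, then $E_K(\hat R)\to0$ uniformly over data sets. If $m/m_*\to0$, there are distributions with support $K$ under which, with probability at least $1/2$, $E_K(\hat R)$ exceeds a quantity tending to infinity.*

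At order $m_*$, the sample size (3.1) is $(n\chi(K))^{n/2}e^{O(n)}$.

The proof uses two lemmas, proved in Appendix B. The first restates the classical growth bounds [9].

**Lemma 3.3.** *If $\mu$ is supported in $K$, $x\notin K_u$ and $0\le j\le m$, then*
$$C_{\mu,m}(x)\ge\cosh^2(ju)\,C_{\mu,m-j}(x).$$
*For any $\mu$, we have $\sup_{K_u}C_{\mu,m}\le e^{2mu}\sup_KC_{\mu,m}$.*

Taking $j=m$ gives, for $\mu$ supported in $K$,
$$\{C_{\mu,m}\le N\}\subset K_{u_0},\qquad u_0=\tfrac1m\log(2\sqrt N).\tag{3.2}$$
When $m\gg n$ this loses a factor $\log(m/n)$. The second lemma recovers that factor by showing that the Christoffel function is small on average, whatever the measure.

**Lemma 3.4.** *For every probability measure $\mu$ on $K$ and every $q\ge1$,*
$$\int_{K+(K-K)}\frac{dx}{C_{\mu,q}(x)}\le4\cdot128^n\,\frac{n!}{q^n}\,|K|.$$

We also need some elementary estimates. The product formulas
$$\frac Dd=\prod_{j=m+1}^{2m}\Big(1+\frac nj\Big)=\prod_{i=1}^n\frac{2m+i}{m+i}$$
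show that $(1+\frac n{2m})^m\le D/d\le2^n$. Moreover $d\le(e(1+n/m))^m$, and $e(1+r)\le(1+r/2)^5$ for $r\ge1$. It follows that
$$d\le(D/d)^5\ \text{ if }m\le n;\qquad d\le4^m\ \text{ and }\ D/d\ge(3/2)^n\ \text{ if }m>n.\tag{3.3}$$

*Proof of Theorem 3.1(i).* Let $S=\{C_{\mu,m}\le N\}$. If $m\le n$, then (3.3) gives $\log N\le6ma$. Also $ma\ge\log\frac32$. Thus $u_0\le5a$, and (3.2) proves the claim.

If $m>n$, then (3.3) gives $u_0\le\frac32\log2+\frac a2$. For $a\ge1$ this is at most $2a$, and we are again done. For $a<1$ it gives $\sinh^2(u_0/2)<1$, so $S\subset K+(K-K)$.

In this remaining case, put $j=\lfloor m/2\rfloor\ge m/3$ and $q=m-j$. By Lemma 3.3,
$$C_{\mu,q}\le4Ne^{-20ma}\quad\text{on }S\setminus K_{30a}.$$
Since $d\le(2m)^n/n!$, we have $n!/q^n\le4^n/d$. Lemma 3.4 and Markov's inequality now give
$$\frac{|S\setminus K_{30a}|}{|K|}\le16\cdot512^n\,\frac Nd\,e^{-20ma}.$$
We have $e^{ma}=mN/d\ge2(3/2)^n$, so $16\cdot512^n\le e^{16ma}$ and $ma>1$. The right side is therefore at most $e^{-3ma}\le m^{-3}\le a^2$. By (2.1),
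$$E_K(S)\le\Psi_K(30a)+a^2\le2\Psi_K(30a)\le\Psi_K(60a).\qquad\square$$

*Proof of Theorem 3.1(ii).* We make $\hat C$ small on a slab of $K$, and use a rare point outside the slab to raise the threshold. Put
$$L=\log(N/d),\qquad u=\frac L{4m},\qquad J=\lceil2e^{12u}\rceil.$$
The hypothesis gives $u\ge a/8$, and (3.3) gives $J^{2m}\ge4^me^{6L}\ge N$.

Cut $K$ into $J$ parallel slabs of equal width, and let $W$ be one of them, to be chosen below. Let $\ell$ be the affine function that is constant on the cutting hyperplanes and maps $W$ onto $[-1,1]$. Some $x^0\in K$ has $|\ell(x^0)|\ge J$. Let $\nu$ be a measure on $W$ with $C_{\nu,m}\le d$ on $W$, as in (A2). Sample from $(1-\frac2N)\nu+\frac2N\delta_{x^0}$.

The point $x^0$ is drawn between $1$ and $10$ times with probability at least $1-e^{-2}-\frac2{11}>0.68$. Given its number of occurrences, the other samples are iid from $\nu$. For large $A$, (A1) then gives $\hat M\succeq\frac14M_\nu$ with probability at least $0.99$.

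On these events, $\hat C\le4d$ on $W$. The polynomial $T_m(\ell)/T_m(\ell(x^0))$ has empirical second moment at most $10/N+J^{-2m}$, so the threshold is at least $\hat C(x^0)\ge N/11$. By Lemma 3.3,
$$\hat C\le4de^{L/2}\le N/11\quad\text{on }W_u,$$
provided $A\ge44^2$. Hence $\hat R\supset W_u$. Mixing in the uniform distribution on $K$ with weight $1/(100N)$ makes the support equal to $K$ and keeps the probability above $1/2$.

It remains to choose $W$. Suppose first that $u\le9$, so that $J$ is bounded. Each slab contains a translate of $K/J$, so $W_u\supset W+\frac wJ(K-K)$, where $w=\sinh^2(u/2)$. These $J$ sets cover $K+\frac wJ(K-K)$. For some slab, therefore,
$$E_K(W_u)\ge v(w/J)/J\ge v(w/J^2)\ge\Psi_K(u/J).$$

If $u>9$, take a slab of largest volume. Since $J\le3e^{12u}\le3e^{nu/4}$, (2.2) gives
$$|W_u|/|K|\ge(e^u/2)^n/J\ge(4e^{u/2})^n\ge1+\Psi_K(u/2).$$
In both cases $E_K(\hat R)\ge\Psi_K(ca)$. $\square$

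*Proof of Corollary 3.2.* We have $a\le(n\log2+\log m+O(1))/m$. If $m/m_*\to\infty$, then $n\chi a^2\to0$: use $\log m=O(n)$ when $m\le n^3$, and $n\chi\le m^{2/3}$ otherwise. Part (i) and (2.1) give the first claim.

If $m/m_*\to0$, then $a\ge\log(1+\frac n{2m})\ge\frac13\min(1,n/m)$, so $n\chi a^2\to\infty$. We check the hypothesis of part (ii) using (3.3). For $m\le n$, we have $m+\log d\le8\log(D/d)$ and $D/d\ge n/2$. For $n<m\le n^2$, we have $m+\log d\le3n^2$ and $D/d\ge(3/2)^n$. So part (ii) applies for large $n$, and (2.1) finishes the proof. $\square$

**Remark 3.5.** Part (i), with $D/\epsilon$ in place of $N$, also covers the fixed threshold recommended in [1] for the Bayesian PAC algorithm. It also tolerates a ridge. If $\sigma_0^2I\preceq M_\nu$ for some probability measure $\nu$ on $K$, the regularized output of Algorithm 3.1 lies in $\{C_{(\hat\mu+\nu)/2,m}\le2N\}$, where $\hat\mu$ is the empirical measure.

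### 3.2. Calibrated Thresholds

The lower bound above uses an adversarial distribution and a large threshold. We now remove both. Let $\mu$ be uniform on $K$, write $C_m=C_{\mu,m}$, and fix $\epsilon\in(0,1)$. Define
$$R_m=\{C_m\le\alpha\},\qquad\text{where }\mu(R_m)=1-\epsilon.$$
This is the smallest sublevel set with the required accuracy, and it is the target of conformal calibration [3]. Markov's inequality gives $\alpha\le d/\epsilon$. From here on, constants may depend on $\epsilon$.

**Proposition 3.6.** *For every convex body and every order, $|R_m|\le A^n|K|$. If $K$ is centrally symmetric and $m\le n^3$, then*
$$\log(|R_m|/|K|)\le A\min(n,\,n^3/m^2).$$

*Proof.* For $m>n$, apply Theorem 3.1(i) with $N=D/\epsilon$, together with (2.1) and (2.2). For $m\le n$, put the centroid at the origin. The test polynomials $\langle\theta,\cdot\rangle^m$ show that $R_m\subset\alpha^{1/2m}Z_{2m}$, with $Z_p$ as in (A4). Since $\alpha^{1/2m}\le\sqrt{2en/(m\epsilon)}$, the claim follows from (A4). $\square$

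### 3.3. Calibrated Thresholds: the Parallelotope Case

Parallelotopes attain the order of growth in Proposition 3.6, and for them we can find the constants at both ends of the range.

**Theorem 3.7.** *Let $K$ be a parallelotope, let $m=m(n)\ge1$, and put $\rho=|R_m|/|K|$. As $n\to\infty$:*

*(a) If $m/n\to0$, then $\rho=(\pi e/6)^{n/2+o(n)}$.*

*(b) If $m/n\to\beta\in(0,\infty)$, then $\log\rho=\Theta(n)$.*

*(c) If $m/n\to\infty$, then*
$$\log\frac\rho{1-\epsilon}=(1+o(1))\,\frac{n^3}{8m^2}+o(1).$$

*In particular, $\rho$ stays bounded if and only if $m/n^{3/2}$ stays bounded away from zero.*

By affine invariance we take $K=Q=[-1,1]^n$. Let $X=(X_1,\dots,X_n)$ be uniform on $Q$, and let $p_k=\sqrt{2k+1}\,P_k$. Then
$$C_m(x)=\sum_{k_1+\dots+k_n\le m}\ \prod_ip_{k_i}(x_i)^2.$$
The proof uses three lemmas, also proved in Appendix B. The first says that at low order $C_m$ depends essentially on the Euclidean norm alone.

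**Lemma 3.8.** *In regime (a), put $H=(m!\,C_m)^{1/m}$. For all $x$ and all $b>0$,*
$$H(x)\ge\|x\|^2,\qquad H(x)\ge\sum_i\min(3x_i^2,b)-mb.$$
*For fixed $r\ge1$, we have $H(x)\le(1+o(1))\max(3\|x\|^2,n/2)$ uniformly on $rQ$.*

At higher order we replace the degree constraint by an exponential weight. For $s>0$, put
$$G_s(y)=\sum_{k\ge0}e^{-sk}p_k(y)^2,\qquad\psi_s=\log G_s.$$
Comparing terms gives, for all $x$,
$$\log C_m(x)\le ms+\sum_i\psi_s(x_i).\tag{3.4}$$
The second lemma says that this bound is nearly attained at typical points. In regime (b), constants may depend on $\beta$.

**Lemma 3.9.** *There is a sequence $s=s(n)$, with a positive finite limit in regime (b) and with $s\sim n/m$ in regime (c), for which the following hold. Write $\bar\psi=\mathbb E\psi_s(X_1)$.*

*(i) The variance of $\psi_s(X_1)$ tends to some $\sigma^2>0$, and its third absolute central moment is bounded. For fixed $\theta\in(0,1)$ and $\tau=\theta(\cosh(s/2)-1)$,*
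$$|\psi_s(y)-\bar\psi|\le\Lambda:=A_\theta\log(2+1/s)\qquad(1\le|y|\le1+\tau).$$
*One constant $A_\theta$ serves for all $\theta\le1/2$.*

*(ii) $\log C_m(X)=ms+\sum_i\psi_s(X_i)+o_P(\sqrt n)$.*

*(iii) In regime (c), $ms+n\bar\psi=b_m+o(n)$, where $b_m=n(1+c_0+\log(m/n))$ and $c_0\in\mathbb R$ is absolute. For each $\eta>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb P(\log C_m(X)\le b_m-\eta n)\le e^{-cn}.$$

The third lemma bounds volume outside the cube by probability inside it.

**Lemma 3.10.** *For every order $q$, every $t$ and every $\lambda\ge1$,*
$$|\{C_q\le t\}\cap\lambda Q|\le\lambda^n\,\mathbb P(C_q(X)\le t)\,|Q|.$$

*Proof of Theorem 3.7.*

*Regime (a).* Lemma 3.8 with $r=1$, $b=3$ and the law of large numbers give $H(X)/n\to1$ in probability. Thus $(m!\,\alpha)^{1/m}\sim n$. For fixed $r,b$ and $\gamma\in(0,\frac14)$, and for large $n$,
$$\{x\in rQ:3\|x\|^2\le(1-\gamma)n\}\subset R_m\subset\Big\{\|x\|^2\le2n,\ \sum_i\min(3x_i^2,b)\le(1+\gamma)n\Big\}.$$
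By the exponential Markov inequality, the $n$th root of the outer volume is at most
$$e^{(1+5\gamma)/2}\int_{\mathbb R}e^{-\min(3y^2,b)/2-\gamma y^2}\,dy.$$

Let $f$ be the density of $\mathcal N(0,(1-2\gamma)/3)$ conditioned on $[-r,r]$. Under $f^{\otimes n}$ the inner set has probability tending to one. The law of large numbers for $\log f$ then shows that its volume is at least $\exp(-n\int f\log f-o(n))$.

Let $r,b\to\infty$ and then $\gamma\to0$. Both bounds give $|R_m|^{1/n}\to\sqrt{2\pi e/3}$. Dividing by $|Q|^{1/n}=2$ proves (a).

*Lower bounds in (b) and (c).* Let $z$ be the standard normal quantile of order $1-\epsilon$. Lemma 3.9 and Lyapunov's central limit theorem give
$$\log\alpha=ms+n\bar\psi+(z+o(1))\sigma\sqrt n.\tag{3.5}$$
Fix $\theta$, let $Y$ be uniform on $(1+\tau)Q$, and put $\xi_i=\psi_s(Y_i)-\mathbb E\psi_s(Y_1)$.

A coordinate of $Y$ leaves $[-1,1]$ with probability at most $\tau$, so $|\mathbb E\psi_s(Y_1)-\bar\psi|\le\tau\Lambda$. The $\xi_i$ have bounded third absolute moments and variances bounded away from zero. In regime (c), $\tau\sim\theta s^2/8$ and $\tau\Lambda^3\to0$, so these variances tend to $\sigma^2$. By (3.4) and (3.5),
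$$\rho\ge(1+\tau)^n\,\mathbb P\Big(\sum_i\xi_i\le(z+o(1))\sigma\sqrt n-n\tau\Lambda\Big).\tag{3.6}$$
Whenever $\tau\Lambda$ is small enough, (A5) turns this into
$$\log\rho\ge n\log(1+\tau)-A(1+n\tau^2\Lambda^2).\tag{3.7}$$
In regime (b), a small fixed $\theta$ gives $\log\rho\ge cn$.

In regime (c), pass to a subsequence along which $ns^2$ is bounded or tends to infinity. In the first case $\sqrt n\,\tau\Lambda\to0$, so the probability in (3.6) tends to $1-\epsilon$. In the second case the subtracted term in (3.7) is $o(n\tau)$. In both cases
$$\log\frac\rho{1-\epsilon}\ge(\theta-o(1))\frac{ns^2}8-o(1).$$
Letting $\theta\to1$ gives the lower bound in (c).

*Upper bounds.* Proposition 3.6 covers (b). In regime (c), fix $\gamma\in(0,\frac14)$ and put
$$u=(1+2\gamma)s/2,\qquad j=\lceil\gamma m\rceil,\qquad q=m-j.$$
Lemma 3.10 gives
$$|R_m\cap Q_u|\le(1-\epsilon)\cosh^n(u)\,|Q|\le(1-\epsilon)e^{(1+2\gamma)^2ns^2/8}|Q|.$$

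Now let $x\in R_m\setminus Q_u$. Lemma 3.3, (3.5) and Lemma 3.9(iii) give
$$\log C_q(x)\le b_m-(\gamma+2\gamma^2)n+o(n)\le b_q-\gamma^2n+o(n),$$
where we used $-\log(1-\gamma)\le\gamma+\gamma^2$. Since $\log d=o(m)$, (3.2) places $R_m$ inside $(1+o(1))Q$. Lemmas 3.10 and 3.9(iii), applied at order $q$, give
$$|R_m\setminus Q_u|\le e^{o(n)-cn}|Q|.$$
Adding the two volumes and letting $\gamma\to0$ proves (c). The final assertion follows by passing to subsequences. $\square$

**Remark 3.11 (finite samples).** On $Q$ we have $C_m\le d(1+2m/n)^n\le d\min(e^{2m},D)$. Suppose that $N\ge D$ in regime (a), or $N\ge D^3$ in the other regimes. Then (A1) gives $\hat C=(1+o(1))C_m$ uniformly, with probability tending to one. Such a factor preserves both $(m!\,\alpha)^{1/m}\sim n$ and (3.5). Theorem 3.7 therefore holds for any sublevel set of $\hat C$ with probability $1-\epsilon+o(1)$. Its lower bounds hold for any sublevel set with probability at least $1-\epsilon$, however the threshold is chosen.

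## 4. Examples

### 4.1. A Linear System Started in a Box

An undisturbed linear flow carries the uniform distribution on a box to the uniform distribution on a parallelotope. By Theorem 3.7, a bounded volume ratio requires a moment matrix with at least $n^{n/2}e^{-O(n)}$ rows. In comparison, the convex hull of $2.15^n$ samples already fills almost all of the parallelotope [13].

Polynomials of much lower degree can describe this set. The set $\{\sum_iT_m(x_i)^2\le n\}$ belongs to the concept class of [1] at order $m$. It contains $Q$ and lies in $Q_u$ for $u=\log(4n)/(2m)$. Its volume ratio is thus at most
$$\exp\big(n\log^2(4n)/(8m^2)\big),$$
which tends to one once $m\gg\sqrt n\log n$. For $\sqrt n\log n\ll m\ll n$, the class contains asymptotically exact estimates, while every accurate sublevel set of $C_m$ is exponentially too large.

### 4.2. A Linear System Started in a Simplex

If the initial states are nonnegative with bounded sum, an undisturbed linear flow produces a simplex. Here
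$$1+\Psi_K(u)=\sum_k\binom nk^2w^k(1+w)^{n-k}=P_n(\cosh u).$$
By Godbersen's inequality $V(K[k],-K[n-k])\le\binom nk|K|$, recently proved in [14], this is the largest value among all convex bodies, for every $u$. The worst-case critical order is $n^2$. The corresponding sample size is $n^ne^{O(n)}$, roughly the square of that for a symmetric set.

### 4.3. A Nonconvex Reachable Set

Without convexity, the excess volume can be unbounded even for fixed $n$, $m$ and $N$. Let $K$ be the union of $[-1,1]\times[-h,h]$ and $[-h,h]\times[-1,1]$, so that $|K|\le8h$. Fix $m\ge3$, so that $d\ge10$.

Sample from the equal mixture of the uniform distribution, a measure from (A2), and a point mass at the origin. If $N\ge Ad\log d$, then (A1) gives $\hat C(0)\le6$ and $\sup_K\hat C\le6d$ with probability at least $1/2$. The threshold is at least the empirical mean $d$.

If $\deg p\le m$ and $|p|\le1$ on $K$, rescaling each rectangle bounds the coefficient of $x^iy^j$ by $A_mh^{-\min(i,j)}$. For $r\le1$, it follows that $|p-p(0)|\le dA_mr$ on
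$$\Gamma=\{|x|\le r,\ |y|\le r,\ |xy|\le rh\}.$$
For a small $r$ depending only on $m$, we obtain $\hat C\le7$ on $\Gamma$, so $\hat R\supset\Gamma$. Since $|\Gamma|\ge4rh\log(r/h)$, the excess volume diverges as $h\to0$.

## 5. Conclusion

For convex reachable sets, the order at which the polynomial Christoffel estimator attains the right volume in the worst case is $n^{3/2}\sqrt{\chi(K)}$. For parallelotopes the order $n^{3/2}$ remains necessary under uniform sampling and ideal calibration, and orders $o(n)$ do not improve the exponential rate of the covariance ellipsoid.

We have not optimized the constants in Theorem 3.1 or identified the constant in Theorem 3.7(b). The critical order for a uniformly sampled simplex with a calibrated threshold remains open, as does the corresponding question for the kernelized estimator of [1].

## Appendix A. Background Results

**(A1) Matrix Chernoff bound [15].** Suppose $M_\mu$ is invertible and $C_{\mu,m}\le B$ on the support of $\mu$. For $\gamma\in(0,1)$, we have $(1-\gamma)M_\mu\preceq\hat M\preceq(1+\gamma)M_\mu$ with probability at least $1-2de^{-\gamma^2N/(3B)}$.

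**(A2) Optimal designs [11].** Every compact set $W$ with nonempty interior carries a probability measure $\nu$ with $C_{\nu,m}\le d$ on $W$.

**(A3) Bourgain–Milman inequality, with the constant of [16].** An origin-symmetric convex body $\Delta$ and its polar satisfy $|\Delta||\Delta^\circ|\ge\pi^n/n!$.

**(A4) Centroid bodies.** Let $X$ be uniform on a convex body $K$ with centroid zero. Let $Z_p$ have support function $(\mathbb E|\langle\theta,X\rangle|^p)^{1/p}$. Then $|Z_p|\le(A\sqrt{p/n})^n|K|$ for $p\ge2$. For $p\le n$ this is Paouris' bound [17] combined with the boundedness of the isotropic constant [18]. For $p>n$ it follows from $Z_p\subset K-K$.

**(A5) Moderate deviations.** Let $\xi_i$ be iid and centered, with variance bounded below and third absolute moment bounded above. For a constant $A$ depending only on these bounds,
$$\mathbb P\Big(\sum_{i\le n}\xi_i\le-y\sqrt n\Big)\ge e^{-Ay^2}\qquad(1\le y\le\sqrt n/A).$$
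Indeed, split the sum into $q=\lceil y^2\rceil$ blocks of length at least $n/(2q)$. By the Berry–Esseen theorem, each block sum is at most $-\sqrt{n/q}$ with probability bounded below, and the blocks are independent.

## Appendix B. Proofs of the Lemmas in Section 3

*Proof of Lemma 3.3.* If $x\notin K_u$, separation gives an affine $\ell$ with $\ell(K)=[-1,1]$ and
$$\ell(x)>1+2\sinh^2(u/2)=\cosh u.$$
Multiplying a polynomial by $T_j(\ell)$ does not increase its $L^2(\mu)$ norm, and multiplies its value at $x$ by at least $\cosh(ju)$.

If $x\in K_u$, then $x=(1+w)y-wy'$ with $y,y'\in K$. Parametrize the line through these points so that $y'$ and $y$ correspond to $-1$ and $1$. Then $x$ corresponds to $\cosh u$. Chebyshev's extremal inequality gives $|p(x)|\le\cosh(mu)\sup_K|p|$ whenever $\deg p\le m$. $\square$

*Proof of Lemma 3.4.* Put $\Delta=K-K$, $\Omega=\frac q{16}\Delta^\circ$ and
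$$f(y)=\frac1{|\Omega|}\int_\Omega\cos\langle\xi,y\rangle\,d\xi.$$
By Plancherel's theorem, (A3) and $|\Delta|\le4^n|K|$,
$$\int f^2=(2\pi)^n/|\Omega|\le128^n\,n!\,q^{-n}|K|.$$
Let $f_q$ be the Taylor polynomial of $f$ of degree $q$ at zero, so that $f_q(0)=1$. For $y\in2\Delta$ and $\xi\in\Omega$ we have $|\langle\xi,y\rangle|\le q/8$. Hence, on $2\Delta$,
$$|f-f_q|\le(q/8)^{q+1}/(q+1)!\le e^{-q}.$$
For $x\in K+\Delta$ we have $K-x\subset2\Delta$. The test polynomial $f_q(\cdot-x)$ therefore gives
$$1/C_{\mu,q}(x)\le2\int f(y-x)^2\,d\mu(y)+2e^{-2q}.$$
Integrate over $x$, using $|K+\Delta|\le8^n|K|$ and $e^{-2q}\le n!/q^n$. $\square$

*Proof of Lemma 3.8.* The even moments of $X_1$ are at most those of $\mathcal N(0,1/3)$. For a unit vector $\theta$, it follows that $\mathbb E\langle\theta,X\rangle^{2m}\le(2m-1)!!/3^m\le m!$. Testing with $\langle\theta,\cdot\rangle^m$ gives the first bound.

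For the second, put $y_i=\min(3x_i^2,b)$ and keep only the multilinear terms of degree $m$ in $C_m$. Summing over one index at a time gives
$$m!\,C_m(x)\ge\sum_{i_1,\dots,i_m\text{ distinct}}y_{i_1}\cdots y_{i_m}\ge\Big(\sum_iy_i-mb\Big)_+^m.$$

For the third, put $B=12r^2$, so that $p_k^2\le B^k$ on $[-r,r]$, and put $S=\max(3\|x\|^2,n/2)$. The value $C_m(x)$ is the coefficient of $t^m$ in $(1-t)^{-1}\prod_i\sum_kp_k(x_i)^2t^k$. This series is dominated coefficientwise by $e^{St}g(t)$, where
$$g(t)=\sum_jg_jt^j=\frac1{1-t}\exp\frac{nB^2t^2}{1-Bt}.$$
Thus
$$C_m(x)\le\sum_{j\le m}g_j\frac{S^{m-j}}{(m-j)!}\le\frac{S^m}{m!}\,g(m/S),$$
and $\log g(m/S)=O(m^2/n)=o(m)$. $\square$

*Proof of Lemma 3.9.* We use three classical facts about Legendre polynomials (see [19]): the product formula, the Poisson kernel, and Bernstein's inequality. They read
$$P_k(y)^2=\frac1\pi\int_0^\pi P_k\big(y^2+(1-y^2)\cos\phi\big)\,d\phi,$$
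$$\sum_k(2k+1)t^kP_k(\zeta)=\frac{1-t^2}{(1-2t\zeta+t^2)^{3/2}},$$
$$p_k(y)^2\le\min\big(2k+1,\ 2/\sqrt{1-y^2}\big)\qquad(|y|\le1).$$
The first two give, for $|y|<\cosh(s/2)$,
$$G_s(y)=\frac{1+e^{-s}}{(1-e^{-s})^2}\,F\Big(\frac{1-y^2}{\sinh^2(s/2)}\Big),\qquad F(r)=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{(1+r\sin^2\phi)^{3/2}}.$$
The function $F$ is strictly decreasing, $F(0)=1$, and $\sqrt r\,F(r)\to2/\pi$ as $r\to\infty$. For bounded $s$ and $|y|<1$, it follows that
$$\frac c{s+\sqrt{1-y^2}}\le sG_s(y)\le\frac A{s+\sqrt{1-y^2}},\qquad\lim_{s\to0}sG_s(y)=\frac2{\pi\sqrt{1-y^2}}.\tag{B.1}$$
In particular, $|\log(sG_s(y))|\le A-\frac12\log(1-y^2)$. Dominated convergence gives
$$\mathbb E\psi_s(X_1)=-\log s+c_0+o(1)\qquad(s\to0).\tag{B.2}$$

*Choice of $s$.* Given $X$, draw independent integers $k_i$ with probabilities
$$\pi_{s,X_i}(k)=e^{-sk}p_k(X_i)^2/G_s(X_i).$$
With $\Sigma=\sum_ik_i$, we have the identity
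$$C_m(X)=\prod_iG_s(X_i)\cdot\mathbb E\big[e^{s\Sigma}\mathbf 1\{\Sigma\le m\}\mid X\big].\tag{B.3}$$
Bernstein's inequality and (B.1) give
$$\pi_{s,y}(k)\le As(1+sk)e^{-sk}.\tag{B.4}$$
Hence $sk_i$ has a uniformly bounded conditional exponential moment.

Its conditional variance is also bounded below. For small $s$ this holds because every atom has mass at most $As$. For $s$ in a compact subset of $(0,\infty)$ it holds because $\pi_{s,y}(0)$ and $\pi_{s,y}(1)+\pi_{s,y}(2)$ are bounded below.

The mean $\kappa(s)=\mathbb Ek_1=-\frac{\partial}{\partial s}\mathbb E\psi_s(X_1)$ is continuous and strictly decreasing, and tends to zero at infinity. Since $\mathbb E\psi_s(X_1)$ is convex in $s$, difference quotients in (B.2) give $s\kappa(s)\to1$ as $s\to0$. Choose $s$ with $n\kappa(s)=m$. This sequence has the stated asymptotics.

*Part (i).* The moment claims follow from (B.1) and dominated convergence, because the limiting function is nonconstant in both regimes. For $1\le|y|\le1+\tau$, the argument of $F$ lies in $[-\theta,0]$, so $1\le F\le(1-\theta)^{-3/2}$. Thus $\psi_s(y)=-2\log s+O_\theta(1)$, while $\bar\psi=-\log s+O(1)$.

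*Part (ii).* The conditional mean of $s\Sigma$ is a sum of bounded iid variables, and so equals $sm+O_P(\sqrt n)$. Its conditional variance lies between $cn$ and $An$. By the Berry–Esseen theorem, for each fixed $\gamma>0$ the quantity
$$\mathbb P(sm-\gamma\sqrt n\le s\Sigma\le sm\mid X)$$
is bounded away from zero in probability. By (B.3), the gap in (3.4) at $X$ is at most $\gamma\sqrt n+O_P(1)$. Since $\gamma$ is arbitrary, (ii) follows.

*Part (iii).* The first claim follows from (B.2). For the second, put $\gamma=\eta/4$ and apply (B.3) with the parameter $t=(1+\gamma)n/m$ in place of $s$. Unconditionally, the variables $tk_i$ are iid, with mean $1+o(1)$ and a bounded exponential moment. The event $|t\Sigma-n|\le\gamma n$, which implies $\Sigma\le m$, therefore fails with probability at most $e^{-cn}$. By Markov's inequality, its conditional probability is at least $1/2$ outside a set of $X$ of probability $2e^{-cn}$.

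By (B.1), $\log(tG_t(X_i))$ also has a bounded exponential moment. So $\sum_i\psi_t(X_i)\ge n\mathbb E\psi_t(X_1)-\gamma n$ outside an exponentially small event. Off these two exceptional sets, (B.3) and (B.2) give, for large $n$,
$$\log C_m(X)\ge(1-2\gamma)n+n\mathbb E\psi_t(X_1)-\log2\ge b_m-3\gamma n-o(n)>b_m-\eta n.\qquad\square$$

*Proof of Lemma 3.10.* Let $Y$ be uniform on $\lambda Q$. Replace each coordinate outside $[-1,1]$ by an independent uniform point of $[-1,1]$. The resulting vector $Y'$ is uniform on $Q$. Since $|P_k|\ge1$ outside $[-1,1]$ and $|P_k|\le1$ inside, we have $C_q(Y')\le C_q(Y)$. Hence $\mathbb P(C_q(Y)\le t)\le\mathbb P(C_q(X)\le t)$. $\square$
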